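# Batches Matter: A Trainable Output Layer Lowers the Benign Overfitting Threshold of Two-Layer ReLU CNNs

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider $n$ examples, each made of a signal patch $\pm\mu$ and a $d$-dimensional noise patch of variance $\sigma_p^2$. Existing analyses of gradient descent and SGD place the benign overfitting threshold of two-layer ReLU CNNs at $n\|\mu\|^4\asymp\sigma_p^4d$. Shang, Meng, Cao and Zou showed that training the output layer by full-batch gradient descent either keeps this threshold or raises it. We ask whether training the output layer can ever lower it. It can, by a polynomial factor, once the data are split into mini-batches. For plain SGD with $K$ batches per epoch and a suitable constant learning rate and initialization, the threshold becomes $n^{2-1/K}\|\mu\|^4\asymp\sigma_p^4d$, up to logarithmic factors. With $K\ge\log n$, the sample size needed is the square root of the full-batch one. We prove matching upper and lower bounds on the test error, at any label noise rate below $1/2$. For fixed $K$, we also prove that no learning rate schedule improves the exponent in one epoch from a small initialization.

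## 1 Introduction

A model overfits benignly when it fits noisy training data exactly and still predicts almost optimally (Bartlett et al., 2020). For neural networks, much of the theory concerns two-layer models on signal-noise data (Frei et al., 2022; Cao et al., 2022). For ReLU CNNs with a fixed output layer, Kou et al. (2023) showed that gradient descent (GD) passes from harmful to benign overfitting at

$$n\|\mu\|^4\asymp\sigma_p^4d.\tag{1}$$

Chen et al. (2023) obtained the same threshold for mini-batch SGD, with no dependence on the batch size.

Shang et al. (2024) made the output layer trainable, with one weight for each filter and patch. The layers then reinforce each other through two feedback loops, one for the signal and one for the noise. In their regime the noise loop is the faster one. A large output initialization leaves both loops idle and recovers (1). A small one lets the noise loop take off, and a stronger signal is then needed. At its best, the trained output layer only matches the fixed one.

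Yet this output layer can weight the informative patch above the noisy one, which a fixed uniform layer cannot do. This leads to our question:

*Can the signal loop take off while the noise loop stays idle, so that training the output layer beats the threshold (1)?*

The noise loop closes only when an example is used again. The signal loop closes at every step, because all batches carry the same signal. We show that mini-batch SGD exploits this difference during its first epoch.

### 1.1 Our Main Results

**Theorem 1.1 (Informal).** *Train both layers by SGD with $K$ batches per epoch, on labels flipped with probability $p<1/2$. Let $d=\widetilde\Omega(n^2)$, and let the signal be below the threshold (1).*

- *If $n^{2-1/K}\|\mu\|^4=\widetilde\Omega(\sigma_p^4d)$, then for a suitable constant learning rate and initialization, the CNN fits all labels after one epoch and has test error $p+o(1)$. Both facts persist for polynomially many steps.*
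- *With the same initialization and the same learning rate per example, using full batches or fixing the output layer gives test error $p+\Omega(1)$.*
- *For fixed $K$, polylogarithmic width and small initialization, no learning rate schedule for the first epoch improves the exponent $2-1/K$.*

Write $n_0=\sigma_p^4d/\|\mu\|^4$ for the sample size required by (1). Up to logarithmic factors, two batches reduce it to $n_0^{2/3}$ and three batches to $n_0^{3/5}$. Any $K\ge\log n$, including batch size one, reduces it to $n_0^{1/2}$.

### 1.2 Additional Related Works

**Modified training algorithms.** Weak signals can be learned by changing the algorithm. Chen et al. (2023) proved that sharpness-aware minimization followed by SGD needs only $\|\mu\|=\widetilde\Omega(\sigma_p)$, which is a weaker requirement than ours. Meng et al. (2023) studied gradient regularization. Both methods suppress noise memorization. We use unmodified SGD, which memorizes every example on first sight.

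**Step sizes and data reuse.** Amir et al. (2021) separated SGD from GD in convex optimization. Even et al. (2023) found that large steps help SGD, but can hurt GD, in diagonal linear networks. Lu et al. (2024) showed that the oscillations of large-step SGD help a CNN learn weak features. In single- and multi-index models, reusing data is known to help (Dandi et al., 2024; Kovačević et al., 2026). To our knowledge, an exponent that depends on the number of batches has not appeared in a benign overfitting threshold for SGD.

**Techniques we borrow.** The two intertwined sequences are due to Shang et al. (2024). Analyzing large steps through the independence of fresh batches is a standard device; see Dandi et al. (2023). Our test error lemma adapts the concentration and reflection arguments of Kou et al. (2023). Activation sets with a positive threshold come from Chen et al. (2023).

## 2 Problem Setup

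**Definition 2.1 (Data Model).** Fix $\mu\in\mathbb R^d$ and a constant $p\in[0,1/2)$. Draw a uniform sign $\hat y$ and an independent vector $\xi\sim\mathcal N(0,\sigma_p^2(I-\mu\mu^\top/\|\mu\|^2))$. The input is $x=(x^{(1)},x^{(2)})=(\hat y\mu,\xi)$. The label $y$ is $\hat y$, flipped independently with probability $p$.

For $p=0$, this is the model analyzed by Shang et al. (2024). Their definition places the signal in a random patch, but their update equations and test error analysis (Section 4 and Appendix A.2 there) keep it in the first patch. We make the fixed position explicit, and claim nothing for random positions. The learner treats the two patches symmetrically. Since the signal patch is noiseless, all thresholds here describe training algorithms and are not information-theoretic limits.

**CNN Model.** With $\sigma(z)=\max\{z,0\}$, the network is

$$f(x)=\sum_{j=\pm1}\sum_{r=1}^m j\Big[v_{j,r,1}\,\sigma(\langle w_{j,r},x^{(1)}\rangle)+v_{j,r,2}\,\sigma(\langle w_{j,r},x^{(2)}\rangle)\Big].$$

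**Initialization.** The filters have independent $\mathcal N(0,\sigma_0^2)$ entries. All output weights start at $v_0>0$.

**Stochastic Gradient Descent.** We have $n$ independent examples and use the loss $\ell(z)=\log(1+e^{-z})$. Each epoch splits $[n]$ into $K$ batches of size $B=n/K$, independently of the data and the initialization. Let $I_t$ be the batch used at step $t=0,1,\dots$, and let $f_t$ be the network before that step. The vector $\vartheta$ of all weights follows

$$\vartheta^{(t+1)}=\vartheta^{(t)}-\tau\sum_{i\in I_t}\nabla_\vartheta\,\ell(y_if_t(x_i)),\qquad \tau=\eta/B.$$

Thus $\eta$ is the learning rate, $\tau$ is the learning rate per example, and $K=1$ is GD. We take $\sigma'(0)=1/2$. The training loss is $L_S(f)=\frac1n\sum_i\ell(y_if(x_i))$, and the test error is $L_D(f)=\mathbb P(yf(x)\le0)$.

**Notations.** Fix a horizon $T^*\ge K$ and $\delta\in(0,1/2)$. Throughout, $\Lambda$ is any number with

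$$\Lambda\ge C\log(mndT^*/\delta).$$

The constants $c>0$, and those hidden in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $p$. The constant $C$ is chosen last and is sufficiently large. Tildes hide logarithmic factors, and $\Phi$ is the standard normal distribution function.

## 3 Main Results

The effect of the output layer is captured by a gain factor $G\ge1$. Let $\lambda=(1-2p)\eta\|\mu\|/4$ and

$$G=\frac{(1+\lambda)^{2K}-(1-\lambda)^{2K}}{4K\lambda}=\frac1{2K}\sum_{k=1}^K\binom{2K}{2k-1}\lambda^{2k-2}.\tag{2}$$

For example, $G=1$ when $K=1$, and $G=1+\lambda^2$ when $K=2$. Define

$$\Gamma=G\cdot\frac{\sqrt n\,\|\mu\|^2}{\sigma_p^2\sqrt d},\qquad M=\tau mv_0^2\sigma_p^2d.$$

We will see that $\Gamma$ is the signal-to-noise ratio of the trained network on a test point, and that $M$ is the scale of its training margins.

**Condition 3.1.**

1. Sample size, width and signal: $n\ge\Lambda^8$, $m\ge\Lambda^4$ and $\|\mu\|\ge\sigma_p$.
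2. Dimension: $\sqrt d\ge n(\Gamma+\Lambda)(M+1)$.
3. Learning rate: $\theta:=\tau^2\sigma_p^2n\sqrt d\le\Lambda^{-5}$.
4. Hidden initialization: $\kappa:=\sigma_0/(\tau v_0\sigma_p\sqrt n)\in[\Lambda,\Lambda^2]$.

When $\Gamma$ and $M$ are logarithmic, item 2 is the assumption $d=\widetilde\Omega(n^2)$ also made by Shang et al. Item 3 keeps the noise loop idle. Item 4 makes the initial filters large enough to decide the activations of a new example, but too small to change the order of the test noise.

**Theorem 3.2.** *Under Condition 3.1, with probability at least $1-\delta$, the following hold at $t=K$. If $M\ge\Lambda$, they hold for all $K\le t\le T^*$.*

- ***Interpolation:*** *$y_if_t(x_i)\ge cM$ for all $i$, and so $L_S(f_t)\le e^{-cM}$.*
- ***Upper bound:*** *$L_D(f_t)\le p+2\exp(-c\Gamma^2)$.*
- ***Lower bound:*** *$L_D(f_t)\ge p+\frac{1-2p}2\,\Phi(-\Gamma/c)$.*

*If the output layer is fixed at $v_0$, the same statement holds with $G$ replaced by $1$.*

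The excess error is therefore of constant order when $\Gamma=O(1)$, and is $\exp(-\Theta(\Gamma^2))$ when $\Gamma$ is large. Optimizing the learning rate gives the new threshold.

**Corollary 3.3.** *Assume item 1 of Condition 3.1, $d\ge n^2\Lambda^5$ and $n\|\mu\|^4\le\sigma_p^4d$.*

- ***Benign overfitting:*** *Suppose $n^{2-1/K}\|\mu\|^4\ge\Lambda^{16}\sigma_p^4d$. Then there are $\tau,v_0,\sigma_0$ such that, with probability at least $1-\delta$,*
$$L_S(f_t)\le e^{-c\Lambda}\quad\text{and}\quad L_D(f_t)\le p+2e^{-c\Lambda^2}\qquad\text{for all }K\le t\le T^*.$$
*With the same $\tau,v_0,\sigma_0$, full-batch GD and fixed-output SGD each satisfy the same bound on $L_S$ but have $L_D(f_t)\ge p+c$, with probability at least $1-\delta$.*
- ***Harmful overfitting:*** *Suppose $n^{2-1/K}\|\mu\|^4\le\sigma_p^4d$. Then every choice satisfying Condition 3.1 has $\Gamma\le2$, so Theorem 3.2 gives test error at least $p+c$.*

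For instance, take $\sigma_p=1$ and $d=n^3$. Up to logarithmic factors, the required value of $\|\mu\|^4$ is $n^2$ for GD, $n^{3/2}$ for two batches, and $n$ for batch size one.

The exponent does not come from the cap on the learning rate in Condition 3.1. To state this, let $\mathcal E_t$, for $t\le K$, be the event that outputs on new examples stay small:

$$\mathcal E_t=\big\{|f_{t'}(x_i)|\le\sqrt{\Lambda/n}\ \text{ for all }t'<t,\ i\in I_{t'}\big\}.$$

We will show that $\mathcal E_K$ holds in the setting of Theorem 3.2. For any given learning rates, it also holds with high probability once $\sigma_0$ and $v_0$ are small enough, because each step multiplies $\|\vartheta\|$ by at most a factor that does not depend on the initialization.

**Theorem 3.4.** *Fix $K$, and let all constants depend on $K$ as well. Assume $n\ge m^2\Lambda^2$, $d\ge n^2\Lambda^2$ and $n\|\mu\|^4\le\sigma_p^4d$. Run one epoch with any $v_0,\sigma_0>0$ and any learning rates $\eta_0,\dots,\eta_{K-1}>0$. With probability at least $1-\delta-\Lambda^{-1/2}$, either $\mathcal E_K$ fails or*

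$$L_D(f_K)\ge p+\frac{1-2p}2\Phi(-\bar\Gamma),\qquad\bar\Gamma=m\Lambda^{4K}\max\Big\{\frac1{\sqrt n},\Big(\frac{n^{2-1/K}\|\mu\|^4}{\sigma_p^4d}\Big)^{K/2}\Big\}.$$

When $m$ and $\Lambda$ are polylogarithmic in $n$, this matches Corollary 3.3 up to logarithmic factors.

**Comparison with prior works.** The table takes $\sigma_p=1$ and polylogarithmic width, and omits logarithmic factors.

| Work | Output layer | Algorithm | Condition for benign overfitting |
|---|---|---|---|
| Kou et al. (2023) | fixed | GD | $n\Vert\mu\Vert^4\gtrsim d$ |
| Chen et al. (2023) | fixed | SGD | $n\Vert\mu\Vert^4\gtrsim d$ |
| Shang et al. (2024) | trained | GD | $n\Vert\mu\Vert^4\gtrsim d$ and $v_0\Vert\mu\Vert\gtrsim1$ |
| This paper | trained | SGD, $K$ batches | $n^{2-1/K}\Vert\mu\Vert^4\gtrsim d$ |

## 4 Overview of Proof Technique

**Main challenges.** The gain requires steps so large that SGD does not follow gradient flow. At these step sizes the output weights on the signal patch grow by a polynomial factor, and we must show that those on the noise patch barely move. We must also show that flipped labels are fitted despite the amplified signal, and that later epochs do not undo the gain.

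### 4.1 Two feedback loops

**Definition 4.1.** Write $w_{j,r}=j\gamma_{j,r}\,\mu/\|\mu\|+u_{j,r}$ with $u_{j,r}\perp\mu$. Put $a_{j,r}=v_{j,r,1}$ and $b_{j,r}=v_{j,r,2}$.

We drop the indices $(j,r)$ in statements that hold for every filter. The output splits as $\hat yf(x)=A_{\hat y}+\hat yN(\xi)$, where

$$A_{\hat y}=\|\mu\|\sum_{j,r}a_{j,r}\gamma_{j,r}\,\sigma'(j\hat y\gamma_{j,r}),\qquad N(\xi)=\sum_{j,r}jb_{j,r}\,\sigma(\langle u_{j,r},\xi\rangle).$$

The rest of this subsection is intuition; the proofs are in the appendices. While outputs are small, the signal pair approximately follows the intertwined recursion $(a,\gamma)\mapsto(a+\lambda\gamma,\gamma+\lambda a)$. After $K$ steps it is close to $v_0(P,Q)$, where

$$P=\frac{(1+\lambda)^K+(1-\lambda)^K}2,\qquad Q=\frac{(1+\lambda)^K-(1-\lambda)^K}2,\qquad PQ=K\lambda G.$$

With a fixed output layer it would be close to $v_0(1,K\lambda)$. This explains the gain $G$.

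The noise pair $(b,u)$ involves three scales:

$$\Delta=\tau v_0\sigma_p\sqrt{nd},\qquad\rho=\tau v_0\sigma_p^2d,\qquad s=mv_0\sigma_p\Delta=M\sqrt{n/d}.$$

One epoch moves $u$ by about $\Delta$. The inner product of this displacement with an example already used is about $\rho$, with a sign set by the label. A second pass with the same loss derivatives would thus change $b$ by about $\tau n\rho=\theta\sqrt d\,v_0$. For a new example, the inner product is about $\sigma_p\Delta$ and is independent of the label. The first pass therefore changes $b$ by only about $\tau\sqrt n\sigma_p\Delta=\theta v_0$.

So $\theta$ can be nearly constant. Set

$$q=\frac{n\|\mu\|^2}{\sigma_p^2\sqrt d},\qquad\text{so that}\qquad\Gamma=\frac{Gq}{\sqrt n},\qquad(K\lambda)^2=\frac{(1-2p)^2}{16}\,\theta q.\tag{3}$$

For fixed $K$, the gain is then about $q^{K-1}$, and $\Gamma$ is about $q^K/\sqrt n$. This gives the exponent $2-1/K$.

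### 4.2 The first epoch and later epochs

Let $U$ be the matrix with rows $u_{j,r}$, and let $\mathbf b$ be the vector of the $b_{j,r}$. We describe the test noise through its mean, a Lipschitz bound, and its odd part:

$$\bar N=\mathbb E_\xi N(\xi)=\frac{\sigma_p}{\sqrt{2\pi}}\sum_{j,r}jb_{j,r}\|u_{j,r}\|,\qquad H=\sigma_p\|\mathbf b\|\,\|U\|_{\rm op},\qquad h=\sum_{j,r}jb_{j,r}u_{j,r}.$$

**Proposition 4.2 (First epoch).** *Under Condition 3.1, with probability at least $1-\delta$, the event $\mathcal E_K$ holds and, at time $K$:*

1. *The signal is amplified: $a\asymp v_0P$, $\gamma\asymp v_0Q$ and $A_{\pm1}\asymp\Gamma s$.*
2. *The noise is not amplified: $|b-v_0|\le v_0/\Lambda^2$ and $|\bar N|+H\lesssim s$.*
3. *The noise is memorized: $y_iN(\xi_i)\gtrsim M$ for all $i$, and $\sigma_p\|h\|\gtrsim s$.*

In the benign regime, $s\ll\Gamma s\ll M$. The signal then decides test points, and the memorized noise decides training points. If $M\ge\Lambda$, an example has a negligible loss derivative by the time it is used again, so the noise loop stays idle up to time $T^*$.

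### 4.3 Arbitrary learning rates

With larger steps, the random increments of $b$ start a noise loop of their own. By anti-concentration, the pair $(|b|,\|u\|/d^{1/4})$ dominates an intertwined recursion, up to logarithmic factors. The rate of the signal recursion exceeds the rate of this one by a factor of at most $\sqrt q$, whatever the learning rate. We also show that the vectors $u_{j,r}$ stay quantitatively linearly independent, so their contributions to $h$ cannot cancel. These two facts give Theorem 3.4.

## 5 Conclusion

Under full-batch GD, a trainable output layer at best matches a fixed one. Under mini-batch SGD, it can take the square root of the sample size needed for benign overfitting. Our hyperparameters are tuned using $\|\mu\|$, $\sigma_p$ and $p$. The powers of $\Lambda$ are not optimized, and we report no experiments. It remains open whether large initial outputs, or several epochs before interpolation, allow a further gain.

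## References

- I. Amir, T. Koren, R. Livni (2021). SGD generalizes better than GD (and regularization doesn't help). COLT.
- P. Bartlett, P. Long, G. Lugosi, A. Tsigler (2020). Benign overfitting in linear regression. PNAS.
- Y. Cao, Z. Chen, M. Belkin, Q. Gu (2022). Benign overfitting in two-layer convolutional neural networks. arXiv:2202.06526.
- Z. Chen, J. Zhang, Y. Kou, X. Chen, C.-J. Hsieh, Q. Gu (2023). Why does sharpness-aware minimization generalize better than SGD? arXiv:2310.07269.
- Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan (2023). How two-layer neural networks learn, one (giant) step at a time. arXiv:2305.18270.
- Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová, F. Krzakala (2024). The benefits of reusing batches for gradient descent in two-layer networks. arXiv:2402.03220.
- M. Even, S. Pesme, S. Gunasekar, N. Flammarion (2023). (S)GD over diagonal linear networks. NeurIPS.
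- S. Frei, N. Chatterji, P. Bartlett (2022). Benign overfitting without linearity. arXiv:2202.05928.
- Y. Kou, Z. Chen, Y. Chen, Q. Gu (2023). Benign overfitting for two-layer ReLU convolutional neural networks. arXiv:2303.04145.
- F. Kovačević, H. C. Ji, D. Wu, M. Soltanolkotabi, M. Mondelli (2026). Full-batch gradient descent outperforms one-pass SGD. arXiv:2602.02431.
- M. Lu, B. Wu, X. Yang, D. Zou (2024). Benign oscillation of stochastic gradient descent with large learning rate. ICLR.
- X. Meng, Y. Cao, D. Zou (2023). Per-example gradient regularization improves learning signals from noisy data. Preprint.
- S. Shang, X. Meng, Y. Cao, D. Zou (2024). Initialization matters: On the benign overfitting of two-layer ReLU CNN with fully trainable layers. arXiv:2410.19139.

## A The Update Formula

For $i\in I_t$, let $g_i=-\ell'(y_if_t(x_i))\in(0,1)$. It satisfies $|g_i-\frac12|\le|f_t(x_i)|/4$ and $g_i\le e^{-y_if_t(x_i)}$. Since $\xi_i\perp\mu$ and $\sigma(z)=z\sigma'(z)$, each filter follows

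$$a^{(t+1)}=a^{(t)}+\lambda_t\gamma^{(t)},\qquad\gamma^{(t+1)}=\gamma^{(t)}+\lambda_ta^{(t)},\tag{4}$$

$$b^{(t+1)}=b^{(t)}+\tau\sum_{i\in I_t}jy_ig_i\,\sigma(\langle u^{(t)},\xi_i\rangle),\qquad u^{(t+1)}=u^{(t)}+\sum_{i\in I_t}jy_i\zeta_i\xi_i.\tag{5}$$

The coefficients depend on the filter and are given by

$$\lambda_t=\tau\|\mu\|\sum_{i\in I_t}g_i\chi_i,\qquad\chi_i=y_i\hat y_i\,\sigma'(j\hat y_i\gamma^{(t)}),\qquad\zeta_i=\tau g_ib^{(t)}\sigma'(\langle u^{(t)},\xi_i\rangle).$$

In the first epoch each example is used once, so $g_i,\chi_i,\zeta_i$ need no time index.

## B Preliminary Lemmas

### B.1 Concentration lemmas

We condition on the batch indices. Let $\mathcal F_t$ be generated by the initialization and the examples in $I_0,\dots,I_{t-1}$. For $t<K$, the examples in $I_t$ are independent of $\mathcal F_t$.

**Lemma B.1.** *Let $d\ge n^2\Lambda^2$. For any learning rates, the following hold for all filters with probability at least $1-\delta/2$.*

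*(a) We have $|\langle\xi_i,\xi_k\rangle|\le\sigma_p^2\sqrt{d\Lambda}$ for $i\ne k$. For all $z\in\mathbb R^n$,*
$$\tfrac12\sigma_p^2d\|z\|^2\le\Big\|\sum_iz_i\xi_i\Big\|^2\le2\sigma_p^2d\|z\|^2.$$

*(b) We have $|\gamma^{(0)}|\le\sigma_0\sqrt\Lambda$, $\big|\|u^{(0)}\|-\sigma_0\sqrt d\big|\le\sigma_0\sqrt\Lambda$ and $\|U^{(0)}\|_{\rm op}\le2\sigma_0(\sqrt d+\sqrt m)$. If $m\ge\Lambda$, each set*
$$S_i=\{r:\langle u^{(0)}_{y_i,r},\xi_i\rangle\ge\sigma_0\sigma_p\sqrt d/4\}$$
*has at least $m/4$ elements.*

*(c) For $t<K$, $i\in I_t$ and $z\in\{u^{(0)},u^{(t)},u^{(t)}-u^{(0)}\}$,*
$$|\langle z,\xi_i\rangle|\le\sigma_p\|z\|\sqrt\Lambda,\qquad|N_t(\xi_i)-\bar N_t|\le H_t\sqrt\Lambda.$$

*(d) For $t\le K$,*
$$\Big|\sum_{t'<t}\sum_{i\in I_{t'}}y_i\,\sigma(\langle u^{(t')},\xi_i\rangle)\,\mathbf 1\{\|u^{(t')}\|\le2\sigma_0\sqrt d\}\Big|\le\sigma_0\sigma_p\sqrt{nd\Lambda}.$$

*(e) For $0\le t_1<t_2\le K$,*
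$$\Big|\sum_{t_1\le t<t_2}\sum_{i\in I_t}\big(\chi_i-\tfrac{1-2p}2\big)\Big|\le\sqrt{(t_2-t_1)B\Lambda}.$$

*Proof.* We take a union bound over $\mathrm{poly}(m,n)$ events, each failing with probability $O(e^{-c\Lambda})$.

For (a), Bernstein's inequality puts every entry of the Gram matrix within $\sigma_p^2\sqrt{d\Lambda}$ of the corresponding entry of $\sigma_p^2dI$. The error in operator norm is then at most $n\sigma_p^2\sqrt{d\Lambda}\le\sigma_p^2d/\sqrt\Lambda$.

The first three claims of (b) are standard Gaussian tail bounds. Given data satisfying (a), each $r$ lies in $S_i$ independently with probability at least $\Phi(-\sqrt2/4)>1/3$. Hoeffding's inequality gives the last claim.

Part (c) is Gaussian concentration conditional on $\mathcal F_t$, since $N_t$ is $(H_t/\sigma_p)$-Lipschitz.

In (d), $y_i$ is a uniform sign independent of $\xi_i$. The summands are thus sub-Gaussian martingale differences of scale $2\sigma_0\sigma_p\sqrt d$. In (e), $y_i\hat y_i$ has mean $1-2p$ and is independent of $\hat y_i$, and $\sigma'(z)+\sigma'(-z)=1$. These summands are thus bounded martingale differences. Azuma's inequality gives both claims. ∎

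### B.2 Technical lemmas

**Lemma B.2.** *Fix the weights. If $A_{\min}:=\min\{A_1,A_{-1}\}>|\bar N|$, then*
$$L_D(f)\le p+2\exp\big(-(A_{\min}-|\bar N|)^2/(2H^2)\big).$$
*If $h\ne0$ and $A>0$ satisfies $A\ge|A_{\pm1}|$, then*
$$L_D(f)\ge p+\tfrac{1-2p}2\,\Phi\big(-2A/(\sigma_p\|h\|)\big).$$

*Proof.* Let $\pi_0=\mathbb P(\hat yf(x)\le0)$. Then $p+(1-2p)\pi_0\le L_D(f)\le p+\pi_0$. The first claim follows from $\pi_0\le\mathbb P(|N(\xi)|\ge A_{\min})$ and Gaussian concentration.

Since $\hat y$ is independent of $\xi$, we also have $\pi_0\ge\frac12\mathbb P(|N(\xi)|\ge A)$. Moreover $N(\xi)-N(-\xi)=\langle h,\xi\rangle$, and $\xi$ is symmetric. Therefore
$$2\,\mathbb P(|N(\xi)|\ge A)\ge\mathbb P(|\langle h,\xi\rangle|\ge2A)=2\,\Phi\big(-2A/(\sigma_p\|h\|)\big).\qquad∎$$

## C Proof of the Mini-Batch Threshold

We assume Condition 3.1 and work on the event of Lemma B.1. By definition, $\sigma_0\sqrt d=\kappa\Delta$ and $M=mv_0\rho$. Item 2 of the condition, together with $G\ge1$ and $\|\mu\|\ge\sigma_p$, gives

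$$d\ge n^2\Lambda^2,\qquad(\Gamma+\Lambda)s\le\frac{\min\{1,M\}}{\sqrt n},\qquad n\|\mu\|^2\le\sigma_p^2d,\qquad G\le d.\tag{6}$$

It follows that

$$K\lambda=\tfrac{1-2p}4\tau n\|\mu\|\le\tau\sigma_p\sqrt{nd}=\Delta/v_0=\sqrt\theta\,d^{1/4}.\tag{7}$$

Since $P\ge1$, $Q\ge K\lambda$ and $PQ=K\lambda G$, we obtain

$$P,Q\le d^{5/4},\qquad K\log(1+\lambda)=\log(P+Q)\le\Lambda.\tag{8}$$

### C.1 First epoch

**Lemma C.1 (Signal).** *Let $t\le K$, and suppose $\mathcal E_t$ holds. Then at time $t$,*
$$|a|\lesssim v_0P,\qquad|\gamma|\lesssim v_0Q,\qquad|A_{\pm1}|\lesssim\Gamma s.$$
*If $t=K$, then $a\asymp v_0P$, $\gamma\asymp v_0Q$ and $A_{\pm1}\asymp\Gamma s$.*

*Proof.* We first show that $\gamma^{(0)}$ is negligible. By Lemma B.1(b), $|\gamma^{(0)}|/v_0\le\Lambda^{5/2}\tau\sigma_p\sqrt n$. With (7), this gives

$$\frac{|\gamma^{(0)}|}{v_0K\lambda}\lesssim\frac{\Lambda^{5/2}\sigma_p}{\sqrt n\|\mu\|}\le\frac1\Lambda,\qquad\frac{|\gamma^{(0)}|K\lambda}{v_0}\le\Lambda^{5/2}\theta\le\frac1\Lambda.\tag{9}$$

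If $\lambda<1$, then $Q/P=\tanh(K\operatorname{artanh}\lambda)\in[\tanh(K\lambda),1]$. If $\lambda\ge1$, then $Q/P\in[1/\lambda,\lambda]$, because $\big|\frac{1-\lambda}{1+\lambda}\big|^K\le\frac{\lambda-1}{\lambda+1}$. In both cases (9) implies

$$|\gamma^{(0)}|\lesssim\Lambda^{-1}v_0\min\{P/Q,\,Q/P\}.\tag{10}$$

Next we solve the recursion. Let $\Pi_\pm=\prod_{t'<t}(1\pm\lambda_{t'})$, and put $\widetilde P=(\Pi_++\Pi_-)/2$ and $\widetilde Q=(\Pi_+-\Pi_-)/2$. By (4),

$$a^{(t)}=v_0\widetilde P+\gamma^{(0)}\widetilde Q,\qquad\gamma^{(t)}=v_0\widetilde Q+\gamma^{(0)}\widetilde P.\tag{11}$$

On $\mathcal E_t$, every example used so far has $|g_i-\frac12|\le\frac14\sqrt{\Lambda/n}$. Lemma B.1(e) therefore gives, for $t_1<t_2\le t$,

$$\Big|\sum_{t_1\le t'<t_2}(\lambda_{t'}-\lambda)\Big|\lesssim\lambda\sqrt{(t_2-t_1)\Lambda/B}.\tag{12}$$

We claim that $|\widetilde P|\lesssim P$ and $|\widetilde Q|\lesssim Q$, and that $\widetilde P\asymp P$ and $\widetilde Q\asymp Q$ when $t=K$.

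*Case $K\le\Lambda^2$.* By (12), $|\lambda_{t'}/\lambda-1|\lesssim\sqrt{\Lambda K/n}\le\Lambda^{-5/2}$, so this relative error is at most $1/(2K)$. Now $\widetilde P$ and $\widetilde Q$ are the sums of the even and odd elementary symmetric polynomials in the $\lambda_{t'}$. Each monomial has degree at most $K$, so it is within a factor $2$ of its value at $\lambda_{t'}\equiv\lambda$. The claim follows.

*Case $K>\Lambda^2$.* By (8), $\lambda\le2/\Lambda$ and $K\lambda\le2\Lambda$. Also $|\lambda_{t'}|\le\eta\|\mu\|\lesssim\lambda$. Expanding the logarithm and using (12),
$$\log\Pi_\pm=\pm t\lambda+O\big(K\lambda\sqrt{\Lambda/n}+K\lambda^2\big)=\pm t\lambda+O(K\lambda/\Lambda).$$
The error is $O(1)$, and it is also at most $K\lambda/2$. We have $(\widetilde P,\widetilde Q)=\sqrt{\Pi_+\Pi_-}\,(\cosh z,\sinh z)$ with $z=\frac12\log(\Pi_+/\Pi_-)$. This proves the claim with $\cosh(K\lambda)$ and $\sinh(K\lambda)$ in place of $P$ and $Q$. The same computation for $\lambda_{t'}\equiv\lambda$ shows that $P\asymp\cosh(K\lambda)$ and $Q\asymp\sinh(K\lambda)$.

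The claim, (10) and (11) give the bounds on $a$ and $\gamma$. The bounds on $A_{\pm1}$ follow from the identity $m\|\mu\|v_0^2PQ=\frac{1-2p}4\Gamma s$. For the lower bound at time $K$, note that all $\gamma_{j,r}$ are then positive, so $A_{\hat y}=\|\mu\|\sum_ra_{\hat y,r}\gamma_{\hat y,r}$. ∎

**Lemma C.2 (Noise).** *Let $t\le K$, and suppose $\mathcal E_t$ holds. Then*
$$|b^{(t)}-v_0|\le v_0/\Lambda^2,\qquad\|u^{(t)}-u^{(0)}\|\le3\Delta,\qquad|\bar N_t|+H_t\lesssim s.$$

*Proof.* We prove the first two bounds by induction on $t$. Suppose they hold at all earlier times. Then $0\le\zeta_i\le2\tau v_0$ for every example used so far, and Lemma B.1(a) gives $\|u^{(t)}-u^{(0)}\|\le3\Delta$.

Since $\Delta\le\sigma_0\sqrt d/\Lambda$, we have $\|u^{(t')}\|\le2\sigma_0\sqrt d$ for all $t'\le t$. Split $g_i=\frac12+(g_i-\frac12)$ in (5). Apply Lemma B.1(d) to the first part and Lemma B.1(c) to the second:

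$$|b^{(t)}-v_0|\le\frac\tau2\sigma_0\sigma_p\sqrt{nd\Lambda}+\tau n\cdot\frac14\sqrt{\frac\Lambda n}\cdot2\sigma_0\sigma_p\sqrt{d\Lambda}\le\tau\sigma_0\sigma_p\sqrt{nd}\,\Lambda=v_0\kappa\theta\Lambda\le\frac{v_0}{\Lambda^2}.$$

This closes the induction. For the mean, $\sum_{j,r}j=0$ gives

$$|\bar N_t|\le\sigma_p\sum_{j,r}\Big|b_{j,r}\|u_{j,r}\|-v_0\sigma_0\sqrt d\Big|\lesssim m\sigma_pv_0\big(\kappa\Delta/\Lambda^2+\Delta+\sigma_0\sqrt\Lambda\big)\lesssim s.$$

Finally, $\|U^{(t)}\|_{\rm op}\lesssim\kappa\Delta+\sigma_0\sqrt m+\Delta\sqrt m\lesssim\Delta\sqrt m$, because $\kappa\le\sqrt m$. Since $\|\mathbf b^{(t)}\|\lesssim v_0\sqrt m$, we get $H_t\lesssim s$. ∎

**Proof of Proposition 4.2.** The event $\mathcal E_0$ is trivial. Suppose $\mathcal E_t$ holds for some $t<K$. By Lemmas C.1, C.2 and B.1(c), and by (6), every $i\in I_t$ satisfies
$$|f_t(x_i)|\lesssim(\Gamma+\sqrt\Lambda)s\le n^{-1/2}.$$
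So $\mathcal E_{t+1}$ holds. By induction $\mathcal E_K$ holds, and Lemmas C.1 and C.2 give parts 1 and 2.

For part 3, let $i\in I_t$ with $t<K$, and let $r\in S_i$. By Lemma B.1(c),
$$\langle u^{(t)}_{y_i,r},\xi_i\rangle\ge\sigma_p\Delta\,(\kappa/4-3\sqrt\Lambda)>0.$$
So $\zeta_i\ge\tau v_0/3$ for at least $m/4$ filters with $j=y_i$. For every filter, $0\le\zeta_i\le2\tau v_0$. By (5) and Lemma B.1(a, c),

$$jy_i\langle u^{(K)},\xi_i\rangle=\zeta_i\|\xi_i\|^2+O\big(\sigma_0\sigma_p\sqrt{d\Lambda}+n\tau v_0\sigma_p^2\sqrt{d\Lambda}\big)=\zeta_i\|\xi_i\|^2+O(\rho/\sqrt\Lambda).$$

The last step uses $\kappa\le\sqrt n$ and $\sqrt d\ge n\Lambda$.

Thus $jy_i\langle u^{(K)},\xi_i\rangle\gtrsim\rho$ for at least $m/4$ filters with $j=y_i$, and it is at least $-O(\rho/\sqrt\Lambda)$ for all filters. Since every $b\asymp v_0$ and $M=mv_0\rho$, we obtain both
$$y_iN_K(\xi_i)\gtrsim M\qquad\text{and}\qquad y_i\langle h,\xi_i\rangle\gtrsim M.$$
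Sum the second bound over $i$, and use $\|\sum_iy_i\xi_i\|\le\sigma_p\sqrt{2nd}$. This gives $\sigma_p\|h\|\gtrsim M\sqrt{n/d}=s$. ∎

By Proposition 4.2 and (6), every example, flipped or not, has $y_if_K(x_i)\ge y_iN_K(\xi_i)-O(\Gamma s)\gtrsim M$. So at time $K$,

$$\min_iy_if(x_i)\gtrsim M,\qquad A_{\pm1}\asymp\Gamma s,\qquad|\bar N|+H\lesssim s,\qquad\sigma_p\|h\|\gtrsim s.\tag{13}$$

### C.2 Later epochs

**Lemma C.3.** *If $M\ge\Lambda$, then (13) holds for all $K\le t\le T^*$.*

*Proof.* Put $R=\sqrt m\,v_0d^2$ and $D=\sigma_p\sqrt d$. By (7), (8) and Lemmas C.1 and C.2, $\|\vartheta^{(K)}\|\le R/2$. All training patches have norm at most $2D$. By Cauchy–Schwarz, each of $f(x_i)$, $A_{\pm1}$, $\bar N$, $H$ and $\sigma_ph$ is an $O(DR)$-Lipschitz function of $\vartheta$ on the ball $\|\vartheta\|\le R$. On this ball we also have $\|\nabla_\vartheta f(x_i)\|\lesssim DR$.

Let $r_0=s/(dDR)$, which is at most $R/2$. Within distance $r_0$ of $\vartheta^{(K)}$, the quantities above change by $O(s/d)$. Since $\Gamma\ge\sqrt{n/d}$ and $s\le M$, (13) holds throughout this neighborhood, with adjusted constants.

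While the iterates stay in the neighborhood, all loss derivatives are at most $e^{-cM}$. Each step then has length $O(n\tau DRe^{-cM})$. The total length of up to $T^*$ such steps, divided by $r_0$, is
$$O\big(T^*n\tau D^2R^2d\,e^{-cM}/s\big)=O\big(T^*d^6e^{-cM}\big)<1.$$
By induction, the iterates do not leave the neighborhood up to time $T^*$. ∎

### C.3 Test error analysis

**Proof of Theorem 3.2.** Interpolation is the first bound in (13), together with $\ell(z)\le e^{-z}$. Lemma B.2 and (13) give the lower bound on $L_D$. They also give the upper bound when $\Gamma$ exceeds a large constant. For smaller $\Gamma$, the upper bound is trivial after decreasing $c$. Lemma C.3 extends these conclusions to later times.

With a fixed output layer, $a=b=v_0$ and $\gamma^{(t)}=\gamma^{(0)}+v_0\sum_{t'<t}\lambda_{t'}$. By (9) and (12), Lemma C.1 holds with $(P,Q)=(1,K\lambda)$, that is, with $G=1$. The other steps are unchanged. ∎

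**Proof of Corollary 3.3.** In the first case, $q\ge\Lambda^8n^{1/(2K)}$. Let $k=\min\{K,\lceil\log n\rceil\}\le\Lambda$, so that $q\ge\Lambda^8n^{1/(2k)}/2$. Take $\theta=\Lambda^{-5}$. By (3), $(K\lambda/k)^2\gtrsim q/\Lambda^7$, and hence $(K\lambda/k)^2\ge n^{1/(2k)}$.

Keep only the $k$-th term of (2), and use $\binom{2K}{2k-1}\ge(K/k)^{2k-1}$:
$$\Gamma\ge\frac q{\sqrt n}\cdot\frac1{2k}\Big(\frac{K\lambda}k\Big)^{2k-2}\ge\frac{\Lambda^7}4\ge\Lambda.$$
As $\tau\to0$, $\Gamma$ tends to $q/\sqrt n\le1$. By continuity, some $\tau$ with $\theta\le\Lambda^{-5}$ gives $\Gamma=\Lambda$. Choose $v_0$ so that $M=\Lambda$, and then $\sigma_0$ so that $\kappa=\Lambda$. Condition 3.1 holds because $\sqrt d\ge n\Lambda^{5/2}$, so Theorem 3.2 applies.

Taking $K=1$ or fixing the output layer leaves $M$, $\theta$ and $\kappa$ unchanged, and replaces $\Gamma$ by $q/\sqrt n\le1$. Theorem 3.2 then gives the claims for these two algorithms.

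In the second case, (3) gives $(2K\lambda)^2\le q\le n^{1/(2K)}$. By (2),
$$G\le\sum_{k=1}^K\frac{(2K\lambda)^{2k-2}}{(2k-1)!}\le2n^{(K-1)/(2K)}.$$
Hence $\Gamma=Gq/\sqrt n\le2$. ∎

## D Proof of the Lower Bound for Arbitrary Learning Rates

We prove Theorem 3.4. In this appendix, constants may depend on $K$. Put $\tau_t=\eta_t/B$ and $\omega_t=\tau_t\sigma_p\sqrt B\,d^{1/4}$. For the filter $(j,r)=(1,1)$, define
$$X_t=|b^{(t)}|,\qquad Y_t=\|u^{(t)}\|/d^{1/4}.$$
We work on $\mathcal E_K$ and on the event of Lemma B.1. The further exceptional events below are defined without conditioning on $\mathcal E_K$. Their total probability is at most $\delta/2+O(1/\Lambda)$.

**Lemma D.1 (No cancellation).** *Index the filters by $k\in[2m]$. For $t\le K$, all $u_k^{(t)}$ are nonzero, and*
$$\Big\|\sum_kz_ku_k^{(t)}\Big\|^2\gtrsim\sum_kz_k^2\|u_k^{(t)}\|^2\qquad\text{for all }z\in\mathbb R^{2m}.\tag{14}$$
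*Moreover, $Y_{t+1}\gtrsim Y_t+\omega_tX_t$ for $t<K$.*

*Proof.* With probability $1-O(e^{-c\Lambda})$, the smallest singular value of the Gaussian matrix $U^{(0)}$ is at least $\sigma_0(\sqrt{d-1}-\sqrt{2m}-\sqrt\Lambda)$. This gives (14) at $t=0$.

Assume (14) at time $t$, and let $\psi(\xi)=(\sigma'(\langle u_k^{(t)},\xi\rangle))_{k\in[2m]}$. Projecting onto the linear functions of $\xi$, Bessel's inequality gives
$$\mathbb E_\xi\langle z,\psi(\xi)\rangle^2\ge\frac1{2\pi}\Big\|\sum_kz_k\frac{u_k^{(t)}}{\|u_k^{(t)}\|}\Big\|^2\gtrsim\|z\|^2.$$
Apply Hoeffding's inequality given $\mathcal F_t$. With probability $1-O(m^2e^{-c\Lambda})$, every entry of $\frac1B\sum_{i\in I_t}\psi(\xi_i)\psi(\xi_i)^\top$ is within $\sqrt{\Lambda/B}$ of its mean. The error in operator norm is then at most $2m\sqrt{\Lambda/B}\lesssim\Lambda^{-1/2}$. So this matrix is at least $cI$.

Let $\delta_k=u_k^{(t+1)}-u_k^{(t)}$ and $e_k=\tau_t|b_k^{(t)}|\sigma_p\sqrt{Bd}$. On $\mathcal E_K$ we have $g_i\ge1/4$. By (5), Lemma B.1(a) and the matrix bound just proved,
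$$\Big\|\sum_kz_k\delta_k\Big\|^2\gtrsim\sum_kz_k^2e_k^2,\qquad\|\delta_k\|\le2e_k.$$
By Lemma B.1(c), $|\langle u_k^{(t)},\delta_l\rangle|\le\|u_k^{(t)}\|\,e_l\sqrt{B\Lambda/d}$. Since $m\sqrt{B\Lambda/d}\le1/\Lambda$, Cauchy–Schwarz gives
$$\Big|\Big\langle\sum_kz_ku_k^{(t)},\sum_lz_l\delta_l\Big\rangle\Big|\le\frac1\Lambda\sum_kz_k^2\big(\|u_k^{(t)}\|^2+e_k^2\big).$$
Combining these bounds,
$$\Big\|\sum_kz_ku_k^{(t+1)}\Big\|^2\gtrsim\sum_kz_k^2\big(\|u_k^{(t)}\|^2+e_k^2\big)\gtrsim\sum_kz_k^2\|u_k^{(t+1)}\|^2.$$
This is (14) at time $t+1$. The constant worsens at each step, which is harmless because $K$ is fixed. Taking $z$ to be a coordinate vector gives $\|u_k^{(t+1)}\|\gtrsim\|u_k^{(t)}\|+e_k$, which proves the other two claims. ∎

**Lemma D.2 (Growth of the noise output weight).** *For $t<K$, we have $X_{t+1}\gtrsim\Lambda^{-3/2}(X_t+\omega_tY_t)$.*

*Proof.* Let $\tilde g_i$ be $g_i$ clipped to the interval $[\frac12-\sqrt{\Lambda/n},\frac12+\sqrt{\Lambda/n}]$. When $u^{(t)}\neq0$, define
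$$Z_t=\frac1{\sqrt B}\sum_{i\in I_t}\tilde g_iy_i\,\frac{\sigma(\langle u^{(t)},\xi_i\rangle)}{\sigma_p\|u^{(t)}\|},\qquad\beta_t=\frac{b^{(t)}}{\omega_tY_t}.$$
On $\mathcal E_K$ the clipping has no effect, so (5) reads $b^{(t+1)}=\omega_tY_t(\beta_t+Z_t)$.

Given $\mathcal F_t$, the number $\beta_t$ is fixed, and the summands of $Z_t$ are independent and identically distributed. Each is bounded in absolute value by that of a standard normal variable. Each has mean at most $\sqrt{\Lambda/n}$ in absolute value, and variance at least $c$. Hence $|Z_t|\le2\sqrt\Lambda$ with probability $1-O(e^{-c\Lambda})$. By the Berry–Esseen theorem,
$$\mathbb P\big(|\beta_t+Z_t|\le1/\Lambda\mid\mathcal F_t\big)\lesssim1/\Lambda+1/\sqrt B\lesssim1/\Lambda.$$

We exclude both exceptional events. If $|\beta_t|\ge4\sqrt\Lambda$, then $|\beta_t+Z_t|\ge|\beta_t|/2$. Otherwise $|\beta_t|+1\le5\sqrt\Lambda$ and $|\beta_t+Z_t|\ge1/\Lambda$. In both cases $|\beta_t+Z_t|\gtrsim\Lambda^{-3/2}(|\beta_t|+1)$, which is the claim. ∎

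**Proof of Theorem 3.4.** By the two lemmas, with $\varepsilon=c\Lambda^{-3/2}$,
$$X_{t+1}\ge\varepsilon(X_t+\omega_tY_t),\qquad Y_{t+1}\ge\varepsilon(Y_t+\omega_tX_t).$$
Let $\phi=\max\{1,\sqrt q\}$, which is at most $n^{1/4}$ by assumption. Every filter has $|\lambda_t|\le\eta_t\|\mu\|\le\phi\,\omega_t$. So by (4),
$$|a^{(t+1)}|\le|a^{(t)}|+\phi\,\omega_t|\gamma^{(t)}|,\qquad|\gamma^{(t+1)}|\le|\gamma^{(t)}|+\phi\,\omega_t|a^{(t)}|.$$

Initially $a^{(0)}=X_0$ and $|\gamma^{(0)}|\le\sigma_0\sqrt\Lambda\le Y_0/\phi$. Comparing the two pairs of recursions by induction, every filter satisfies
$$|a^{(t)}|\le\varepsilon^{-t}\phi^{t}X_t,\qquad|\gamma^{(t)}|\le\varepsilon^{-t}\phi^{t-1}Y_t$$
for even $t$. For odd $t$, the same bounds hold with $\phi^t$ and $\phi^{t-1}$ exchanged. At time $K$, this gives
$$|A_{\pm1}|\le A:=2m\|\mu\|\,\varepsilon^{-2K}\phi^{2K-1}X_KY_K.$$

On the other hand, (14) gives $\|h\|\gtrsim d^{1/4}X_KY_K>0$. Since $\|\mu\|/(\sigma_pd^{1/4})=\sqrt{q/n}\le\phi/\sqrt n$,
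$$\frac{2A}{\sigma_p\|h\|}\lesssim\frac{m\Lambda^{3K}\phi^{2K}}{\sqrt n}=\frac{\bar\Gamma}{\Lambda^K}.$$
The left side is therefore at most $\bar\Gamma$, and Lemma B.2 completes the proof. ∎
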